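\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Mp}{\mathfrak{M}_{p_0}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\Large\bf MINIMAX MODEL SELECTION UNDER STRUCTURAL CONSTRAINTS AND MULTICOLLINEARITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies estimation of the mean vector in Gaussian regression when the true model belongs to an arbitrary known family. For $m$ admissible models of size $k$ and a design with restricted eigenvalue ratio $\tau$, Abramovich \& Grinshtein gave a minimax lower bound whose model selection term is $\sigma^2\tau\ln m/\ln k$. We prove a lower bound of order $\sigma^2\{k+2\ln m/\ln(e/\tau)\}$. It removes the factor $\ln k$, as they conjectured, and replaces the condition number by its logarithm. The new order is attained for every family and every $\tau$. For every family the expression is also asymptotically exact, constants included, when it tends to infinity and $\tau\to0$. For each fixed $\tau$ we show that $2/\ln(e/\tau)$ is the best coefficient of $\sigma^2\ln m$ valid for all families with $\ln m/k\to\infty$. Finally, we give a prior on the model size whose MAP estimator is adaptively rate-minimax for any design.
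\end{abstract}

\section{Introduction}\label{sec:intr}
Suppose that one observes
\begin{equation}\label{eq:model}
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $X$ is a fixed $n\times p$ matrix of rank $r$ with columns $X_1,\ldots,X_p$, and $\sigma$ is known. The aim is to estimate $X\beta$ under quadratic loss. Only some subsets of predictors are allowed as models. Such \emph{structural constraints} may express an ordering, a hierarchy or a grouping of the predictors. Let $m(k)$ be the number of admissible models of size $k$, and let $R_{p_0}$ be the minimax risk over admissible models of size at most $p_0$.

Abramovich \& Grinshtein (2013), building on Birg\'e \& Massart (2001), showed that a maximum \emph{a posteriori} (MAP) model selector has risk $O(\sigma^2\{k+\ln m(k)\})$ when the true model has size $k$. For $p_0\le r/2$ their lower bound is
\begin{equation}\label{eq:AG}
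R_{p_0}\ge C\sigma^2\max\left\{\tau[2p_0]\frac{\ln m(p_0)}{\max(1,\ln p_0)},\ \tau[p_0]\,p_0\right\},
\end{equation}
where $\tau[k]$ is the ratio of the smallest to the largest $k$-sparse eigenvalue of $X^\top X$. They left two questions open: whether the factor $\ln p_0$ can be removed, and what happens for multicollinear designs, where the eigenvalue ratios tend to zero.

The factor $\ln p_0$ is known to be unnecessary for particular families. These include complete variable selection (Abramovich \& Grinshtein, 2010; Raskutti, Wainwright \& Yu, 2011; Rigollet \& Tsybakov, 2011) and hierarchical interactions (She, Wang \& Jiang, 2018). For complete selection the sharp asymptotics $2\sigma^2p_0\ln(p/p_0)$ for orthogonal designs goes back to Donoho \emph{et al.} (1992). Less is known about the effect of the design. The explicit lower bounds for general designs that we are aware of decay at least linearly with a restricted eigenvalue or eigenvalue ratio, even for complete selection; see Verzelen (2012), who points out the difficulty of this question. Prasadan \& Neykov (2024) expressed the minimax rate over any star-shaped set through its local metric entropy. Their result covers our setting, but leaves that entropy to be evaluated.

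Our main result determines how much multicollinearity can reduce the minimax risk. For every family, the smallest value of $R_{p_0}$ over designs with restricted eigenvalue ratio at least $\tau$ is, within absolute constants,
\begin{equation}\label{eq:rho}
\sigma^2\rho(\tau),\qquad\text{where}\quad
\rho(\tau)=\max_{1\le k\le p_0,\ m(k)\ge1}\left\{k+\frac{2\ln m(k)}{\ln(e/\tau)}\right\}.
\end{equation}
The ratio of the two quantities tends to one when $\tau\to0$ and $\rho(\tau)\to\infty$. For fixed $\tau$, the coefficient $2/\ln(e/\tau)$ is the best one valid for all families with $\ln m(p_0)/p_0\to\infty$. For example, if $\tau=1/p_0$, the bound (\ref{eq:AG}) divides $\ln m(p_0)$ by $p_0\ln p_0$, while the correct divisor is of order $\ln p_0$.

The proofs use several known ideas. The minimax risk controls mutual information through the I-MMSE identity of Guo, Shamai \& Verd\'u (2005); related uses of this identity appear in Wu \& Verd\'u (2011) and Zadik (2026). We apply it to two priors. The first combines the chain rule argument behind Shearer's lemma (Chung \emph{et al.}, 1986) with random signs, as in Cand\`es \& Davenport (2013). The second is obtained as a fixed point at which every nonzero coefficient is on the verge of detection, and is analysed with an inequality of Borell (1982). One extremal design adapts the list decoding argument of Zyablov \& Pinsker (1981). The other has the tree covariance of Derrida (1985).

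Section \ref{sec:map} fixes the notation and defines a MAP procedure that takes the design into account. Section \ref{sec:main} contains the risk bounds and their consequences, and Section \ref{sec:con} lists what remains open. Proofs are collected in the Appendix.

\section{MAP model selection procedure for a general design}\label{sec:map}
A model is a set $M\subset\{1,\ldots,p\}$. Write $X_M$ for the corresponding submatrix of $X$, and assume that it has full column rank for each admissible $M$. Let $\mathfrak M_k$ be the family of admissible models of size at most $k$, let $\B_k$ be the set of vectors whose support is contained in one of them, and put $\Theta_k=X\B_k$. The sets $\Theta_k$ are nested cones. We always assume that $\Mp$ contains a nonempty model, and define
$$
R_{p_0}=\inf_{\tilde y}\sup_{\beta\in\B_{p_0}}E\|\tilde y-X\beta\|^2 .
$$
By Fatou's lemma, requiring the support of $\beta$ to equal an admissible model would not change $R_{p_0}$. The minimax risk over a $k$-dimensional subspace is $\sigma^2k$, so for any design
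\begin{equation}\label{eq:triv}
\sigma^2k\le R_{p_0}\le\sigma^2r\qquad\text{if } k\le p_0,\ m(k)\ge1 .
\end{equation}

We measure collinearity on admissible models only. Let $\lambda_-$ be the smallest eigenvalue of the matrices $X_{M\cup M'}^\top X_{M\cup M'}$ over $M,M'\in\Mp$, and set
$$
\tau_{p_0}=\frac{\lambda_-}{\max_{M\in\Mp}\lambda_{\max}(X_M^\top X_M)},\qquad
\phi_{p_0}=\frac{\lambda_-}{\max_{M\in\Mp}\max_{j\in M}\|X_j\|^2}.
$$
Then $\tau_{p_0}\le\phi_{p_0}\le1$, and $\tau[2p_0]\le\tau_{p_0}$ for $p_0\le r/2$. Rescaling the columns leaves $R_{p_0}$ unchanged, so the lower bounds below may be applied after any such rescaling.

Abramovich \& Grinshtein (2013) put a prior $\pi$ on the model size, the uniform prior on admissible models of each size, and a $g$-prior with parameter $\gamma>0$ on the coefficients. The MAP model $\hat M$ then minimizes $\|y-X\hat\beta_M\|^2+Pen(|M|)$ over admissible $M$, where $\hat\beta_M$ is the least squares estimator and
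$$
Pen(k)=2\sigma^2(1+1/\gamma)\ln\{m(k)\pi(k)^{-1}(1+\gamma)^{k/2}\}.
$$
Their conditions on $\pi$ involve only the numbers $m(k)$. We call priors that satisfy them \emph{counting priors}.

To account for the design, let $e^{D_k}$ be the largest number of points of $\Theta_k$ that have mutual distances greater than $1/2$ and lie in a closed unit ball centred in $\Theta_k$. Thus $D_k$ is the local entropy of the cone $\Theta_k$. The prior
\begin{equation}\label{eq:prior}
\pi(k)\propto m(k)(1+\gamma)^{k/2}\exp\left\{-\frac{A\gamma}{2(1+\gamma)}D_k\right\}
\end{equation}
gives $Pen(k)=A\sigma^2D_k$ up to an additive constant.

\section{Main results}\label{sec:main}
\subsection{Risk bounds}
We begin with the MAP estimator. Unless stated otherwise, $C$ denotes a positive absolute constant whose value may change between occurrences.

\begin{theorem}[upper bound]\label{th:upper}
There is an absolute constant $A_0$ such that, for any design, any constraints and any $A\ge A_0$, the MAP estimator with prior (\ref{eq:prior}) satisfies
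$$
\sup_{\beta\in\B_{p_0}}E\|X\hat\beta_{\hat M}-X\beta\|^2\le CA\sigma^2D_{p_0}\le 64\,CA\,R_{p_0}
$$
for all $p_0$ simultaneously.
\end{theorem}

The relation $R_{p_0}\asymp\sigma^2D_{p_0}$ is a case of the result of Prasadan \& Neykov (2024). Theorem \ref{th:upper} adds, by classical chaining, that a penalty on the model size attains this rate adaptively. The next two theorems are the main contribution. They describe how small the rate can be.

\begin{theorem}[minimax lower bound]\label{th:lower}
Consider (\ref{eq:model}) with any design and any constraints.
\begin{enumerate}
\item Let $0<\phi\le\phi_{p_0}$ and $L=\ln(e/\phi)$. With $\rho$ defined in (\ref{eq:rho}),
\begin{equation}\label{eq:low1}
R_{p_0}\ \ge\ \frac{L-3/4}{L+3\ln L+7}\,\sigma^2\rho(\phi)\ \ge\ \frac{\sigma^2\rho(\phi)}{32}.
\end{equation}
\item Let $0<\tau\le\tau_{p_0}$. For $1\le k\le p_0$ with $m(k)\ge1$ and any $0<\delta\le1/2$,
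\begin{equation}\label{eq:low2}
R_{p_0}\ \ge\ 2\sigma^2\,\frac{\ln m(k)-k\delta^{-1}\ln(e/\delta)}{\ln(e/\tau)+3\delta}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\phi_{p_0}\ge\tau[2p_0]$ and $1/\ln(e/\phi)\ge\phi$, the bound (\ref{eq:low1}) implies (\ref{eq:AG}). It also dispenses with the largest sparse eigenvalue. For instance, if the predictors have unit norms and common correlation $1/2$, then $\phi_{p_0}\ge1/2$, whereas $\tau[2p_0]=1/(2p_0+1)$. In the remaining range $p_0\ge r/2$, with $m(p_0)\ge1$, (\ref{eq:triv}) already gives $R_{p_0}\asymp\sigma^2r$.

\begin{theorem}[sharpness of the lower bound]\label{th:sharp}
Let $0<\tau\le1$ and $L=\ln(e/\tau)$.
\begin{enumerate}
\item For any constraints and any $p_0$ there is a design of rank $p$ such that
\begin{equation}\label{eq:cond}
\|u\|^2\le\|Xu\|^2\le\tau^{-1}\|u\|^2\qquad\text{for all }u\in\B_{p_0}-\B_{p_0},
\end{equation}
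so that $\tau_{p_0}\ge\tau$, and
$$
R_{p_0}\le\sigma^2\rho(\tau)\left(1+C\,\frac{\ln(eL)}{L}+\frac{C}{\sqrt{\rho(\tau)}}\right).
$$
\item Let the predictors form $p_0$ groups of size $q$, and let a model be admissible if it contains at most one predictor from each group. For fixed $\tau$ there are designs with $\tau_{p_0}\ge\tau$ such that, as $q\to\infty$ and uniformly in $p_0$,
$$
R_{p_0}\le(2+o(1))\,\sigma^2\,\frac{\ln m(p_0)}{\ln(e/\tau)}.
$$
\end{enumerate}
\end{theorem}

Taking $n\ge p$ is not essential for the order of the risk. For $\tau$ below an absolute constant, the proof of the first part also gives a design that satisfies (\ref{eq:cond}) and has only $n\le C\rho(\tau)$ rows.

\subsection{Asymptotic minimax risk and adaptive minimaxity}
Let $\underline R(\tau)$ be the infimum of $R_{p_0}$ over all designs with $\tau_{p_0}\ge\tau$ and any number of rows. In the limits below, $p$, $p_0$ and the constraints may all vary.

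\begin{corollary}[the least minimax risk]\label{cor:least}
\mbox{}
\begin{enumerate}
\item For all constraints and all $0<\tau\le1$, $\ \sigma^2\rho(\tau)/32\le\underline R(\tau)\le C\sigma^2\rho(\tau)$.
\item If $\tau\to0$ and $\rho(\tau)\to\infty$, then $\underline R(\tau)=(1+o(1))\sigma^2\rho(\tau)$, uniformly over the constraints.
\item If $\ln m(p_0)/p_0\to\infty$, then, uniformly in $\tau$,
$$
\underline R(\tau)\ge(2-o(1))\,\sigma^2\,\frac{\ln m(p_0)}{\ln(e/\tau)}.
$$
For each fixed $\tau$, equality holds for the families in part 2 of Theorem \ref{th:sharp}.
\end{enumerate}
\end{corollary}

This follows from Theorems \ref{th:lower} and \ref{th:sharp}, with $\delta=\{p_0/\ln m(p_0)\}^{1/2}$ in the last part. Next, the upper bound of Abramovich \& Grinshtein (2013), applied to each size $k\le p_0$, is $O(\sigma^2\rho(1))$ for any design. Since $\rho(1)\le\ln(e/\phi)\rho(\phi)$, we obtain the following.

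\begin{corollary}[counting priors]\label{cor:count}
The maximal risk over $\B_{p_0}$ of the MAP estimator with a counting prior is at most $C'\ln(e/\phi_{p_0})R_{p_0}$, where $C'$ depends only on the constants of the prior. If $\phi_{p_0}$ is bounded away from zero, this estimator is rate-minimax and
$$
R_{p_0}\asymp\sigma^2\max_{k\le p_0,\ m(k)\ge1}\{k+\ln m(k)\}.
$$
\end{corollary}

We now look at the three cases distinguished in that paper.

\medskip\noindent{\bf 1. Small numbers of admissible models.}
If $\ln m(k)=O(k)$ and $m(p_0)\ge1$, then $R_{p_0}\asymp\sigma^2p_0$ for every design, by (\ref{eq:triv}) and the upper bound just quoted. Multicollinearity cannot change the rate.

\medskip\noindent{\bf 2. Complete variable selection.}
For $p_0\le r/2$, (\ref{eq:low1}) gives
\begin{equation}\label{eq:complete}
R_{p_0}\ge C\sigma^2p_0\left(1+\frac{\ln(p/p_0)}{\ln(e/\tau[2p_0])}\right),
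\end{equation}
in place of the known bound $C\sigma^2\tau[2p_0]\,p_0\ln(ep/p_0)$. Here (\ref{eq:cond}) implies $\tau[2p_0]\ge\tau$, so the dependence on $\tau[2p_0]$ in (\ref{eq:complete}) is optimal.

\medskip\noindent{\bf 3. Intermediate case.}
Corollary \ref{cor:count}, together with (\ref{eq:triv}) for $p_0>r/2$, proves the conjecture of Abramovich \& Grinshtein (2013) for nearly-orthogonal designs. For hierarchical models with paired interactions, their Lemma 1 states that $\ln m(k)\ge\lfloor k/3\rfloor\ln(p/k)$ for $3\le k<r$. Hence (\ref{eq:complete}) also holds for this family when $3\le p_0\le r/2$.

\medskip
Under multicollinearity a counting prior can indeed be suboptimal. Take the null model and $m$ models of size $k$, with $\pi(0)=\pi(k)=1/2$, so that $Pen(k)-Pen(0)\ge2\sigma^2\ln m$. Use the design of part 1 of Theorem \ref{th:sharp}, and let $\tau\to0$ and $\ln m/k\to\infty$. Then $R_k/\sigma^2$ and $D_k$ are $o(\ln m)$. By (\ref{eq:dudley}) below, the longest projection of $\epsilon$ on an admissible model is $o_P(\sigma\sqrt{\ln m})$. If $\|X\beta\|^2=\sigma^2\ln m$, the null model is therefore selected with probability tending to one, and the risk is at least $(1-o(1))\sigma^2\ln m$. The prior (\ref{eq:prior}) avoids this loss.

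\section{Concluding remarks}\label{sec:con}
The numbers of admissible models determine the minimax rate whenever $\phi_{p_0}$ is bounded away from zero. Multicollinearity can reduce the price of model selection by a factor of order $\ln(e/\tau)$ and no more, whatever the constraints.

Some questions remain. For fixed $\tau$ we found the best constant over all families, but not the constant of $\underline R(\tau)$ for each family. We do not know whether (\ref{eq:low2}) holds with $\phi_{p_0}$ in place of $\tau_{p_0}$. Finally, Theorem \ref{th:upper} makes no computational claim: both evaluating $D_k$ and finding $\hat M$ may be hard.

\section{Appendix}
By rescaling, assume that $\sigma=1$. Write $R=R_{p_0}$ and $\B=\B_{p_0}$, and let $P_U$ be the orthogonal projection on a subspace $U$. We use Fano's and Dudley's inequalities and the following standard Gaussian facts (Boucheron, Lugosi \& Massart, 2013; Vershynin, 2018).
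\begin{itemize}
\item A 1-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
\item For $N$ subspaces $U_i$ of dimension at most $d$, $E\max_i\|P_{U_i}\epsilon\|^2\le C(d+\ln N)$.
\item A $d\times k$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt k$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:upper}}
Let $k\ge1$ and $m(k)\ge1$. A maximal separated set is a covering, so comparing volumes in a $k$-dimensional subspace gives $D_k\ge k\ln2$. Fix $\theta\in\Theta_k$. Since $\Theta_k$ is a cone, iterating the definition of $D_k$ covers $\{\theta'\in\Theta_k:\|\theta'-\theta\|\le s\}$ by $e^{iD_k}$ balls of radius $2^{-i}s$. Dudley's inequality yields
\begin{equation}\label{eq:dudley}
EF(s)\le Cs\sqrt{D_k},\qquad
F(s)=\sup_{\theta'\in\Theta_k,\ \|\theta'-\theta\|\le s}\langle\epsilon,\theta'-\theta\rangle .
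\end{equation}
For $x\ge0$ let $s_i=2^iC_0\sqrt{D_k+x}$, where $C_0$ is a large absolute constant. With probability at least $1-2e^{-x}$, for all $i\ge0$,
$$
F(s_i)\le s_i\{C\sqrt{D_k}+\sqrt{2(x+i)}\}\le s_i^2/16 .
$$
On this event $2\langle\epsilon,\theta'-\theta\rangle-\frac12\|\theta'-\theta\|^2$ is nonpositive if $s_{i-1}<\|\theta'-\theta\|\le s_i$ for some $i\ge1$, and is at most $s_0^2/8$ otherwise. Its supremum $\Delta_k$ over $\theta'\in\Theta_k$ therefore satisfies $P\{\Delta_k>C_0^2(D_k+x)/8\}\le2e^{-x}$. For $A\ge A_0=C_0^2/4$ it follows that
$$
E(\Delta_k-AD_k)_+\le Ce^{-D_k}\le C2^{-k}.
$$

Now let $\theta=X\beta$, where $\beta$ is supported in an admissible model of size $1\le k_0\le p_0$. Put $\hat\theta=X\hat\beta_{\hat M}$ and $k=\max(k_0,|\hat M|)$. By the definition of $\hat M$,
$$
\tfrac12\|\hat\theta-\theta\|^2\le\Delta_k+AD_{k_0}-AD_{|\hat M|}\le(\Delta_k-AD_k)_++2AD_{k_0}.
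$$
Summing the positive parts over the admissible sizes $k\ge k_0$ gives $E\|\hat\theta-\theta\|^2\le C+4AD_{k_0}\le CAD_{p_0}$.

It remains to show that $D=D_{p_0}\le64R$. If $D<4\ln2$, this follows from (\ref{eq:triv}). Otherwise multiply the $e^D$ points in the definition of $D$ by $s=\sqrt{D/2}$. Under the uniform prior on them the mutual information is at most $s^2/2=D/4$. By Fano's inequality every test errs with probability at least $1/2$. Hence $R\ge\frac12(s/4)^2=D/64$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:lower}}
Fix $1\le k\le p_0$ with $m=m(k)\ge1$, and let $M$ be uniform on the admissible models of size $k$. In both parts $\beta$ is a random vector supported in $M$, $\theta=X\beta$ and $y=\theta+\epsilon$. Let $(M',\beta')$ be a conditionally independent copy of $(M,\beta)$ given $y$. We write $H$ for entropy and $I$ for mutual information.

\begin{lemma}\label{lem:info}
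For any such prior with $E\|\beta\|^2<\infty$,
\begin{equation}\label{eq:miss}
\lambda_-\,E\sum_{j\in M\setminus M'}\beta_j^2\le R .
\end{equation}
If $E\|\theta\|^2\le vR$ for some $v\ge1$, then also
\begin{equation}\label{eq:info}
2I(\theta;y)\le R(1+\ln v).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathrm{mmse}(s)=E\|\theta-E(\theta\mid\sqrt s\,\theta+\epsilon)\|^2$. The vector $\sqrt s\,\theta$ lies in $\Theta_{p_0}$, and a Bayes risk is at most the minimax risk. Hence $\mathrm{mmse}(s)\le R/s$. In particular,
$$
2R\ge2\,\mathrm{mmse}(1)=E\|X(\beta-\beta')\|^2\ge\lambda_-E\|\beta-\beta'\|^2\ge2\lambda_-E\sum_{j\in M\setminus M'}\beta_j^2,
$$
where the last step uses exchangeability of the two copies. The I-MMSE identity (Guo, Shamai \& Verd\'u, 2005, Theorem 2) states that $2I(\theta;y)=\int_0^1\mathrm{mmse}(s)\,ds$. The integrand is at most $R\min(v,1/s)$, which gives (\ref{eq:info}).
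\end{proof}

\noindent{\it Part 1.} Multiply $X$ by a scalar so that the denominator of $\phi_{p_0}$ is one. Then $\lambda_-\ge\phi$. Put $x=(k+2\ln m/L)/R$. It suffices to prove that
\begin{equation}\label{eq:goal}
(L-3/4)x\le L+3\ln L+7,
\end{equation}
and we may assume $x\ge1$.

List the elements of $M$ as $j_1<\cdots<j_k$, and let $w_i(M)=-\ln P(j_i\mid j_1,\ldots,j_{i-1})$. Then $\sum_iw_i(M)=\ln m$ for every $M$. Set $\eta=1/(2L)$ and $t=e/(\eta^2\phi)=4L^2e^L$. Given $M$, define
$$
\beta_{j_i}=s_i\sqrt{t\,w_i(M)}+\zeta_i,\qquad i=1,\ldots,k,
$$
where the $s_i$ are independent uniform signs and $\zeta\sim N(0,t(X_M^\top X_M)^{-1})$ is independent of them. Then $E\|\theta\|^2\le t(\ln m+k)\le tLxR$, and (\ref{eq:info}) gives
\begin{equation}\label{eq:Iup}
2I(\theta;y)\le R\,(1+\ln4+L+3\ln L+\ln x).
\end{equation}

We now bound $I(\theta;y)=\ln m-H(M\mid y)+I(\theta;y\mid M)$ from below. Given $M$ and the signs, $\theta$ is Gaussian with covariance $t$ times a projection of rank $k$. Conditioning does not increase the differential entropy of $y$, so
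\begin{equation}\label{eq:coef}
2I(\theta;y\mid M)\ge k\ln(1+t)\ge kL .
\end{equation}

Let $Q(M,M')=\prod_{i:\,j_i\notin M'}e^{-w_i(M)}$. For fixed $M'$ we have $\sum_MQ(M,M')\le4^k$. Indeed, there are at most $4^k$ choices of the set $M\cap M'$ and of the positions its elements occupy in $(j_1,\ldots,j_k)$. Once these are fixed, $Q$ is the product of the conditional probabilities of the other entries. Summing over those entries from the last to the first gives at most one. By data processing along $M\to y\to M'$ and nonnegativity of the Kullback--Leibler divergence,
$$
H(M\mid y)\le H(M\mid M')\le k\ln4+E\sum_{i:\,j_i\notin M'}w_i(M).
$$
The absolute value of a centred normal variable $\zeta_0$ has a decreasing density. Hence $P(|a+\zeta_0|\le\eta|a|)\le\eta/(1+\eta)\le\eta$ for $a\ne0$. The indices with $\beta_{j_i}^2\le\eta^2tw_i(M)$ thus contribute at most $\eta\ln m$ to the last expectation. By (\ref{eq:miss}), the other indices contribute at most $R/(\eta^2t\phi)=R/e$. Using (\ref{eq:coef}) and $k\le R$, we obtain
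\begin{align*}
2I(\theta;y)&\ge(1-\eta)(2\ln m+kL)-(2\ln4+2/e)R\\
&=R\{(L-1/2)x-2\ln4-2/e\}.
\end{align*}
Compare this with (\ref{eq:Iup}) and use $\ln x\le x/4+\ln4-1$. Since $4\ln4+2/e<7$, (\ref{eq:goal}) follows. Maximizing over $k$ gives the first inequality in (\ref{eq:low1}). The second is equivalent to $31(L-1)\ge3\ln L$, which holds for $L\ge1$.

\medskip\noindent{\it Part 2.} Now scale $X$ so that the denominator of $\tau_{p_0}$ is one. Then $\lambda_-\ge\tau$. Fix $B>0$ with $B^2>mR/\{\tau(1-\delta)\}$. For an array $a=(a_{Mj})\in[0,B]^{mk}$, indexed by the models $M$ of size $k$ and $j\in M$, consider the prior $\beta_j=a_{Mj}$, $j\in M$. Let $\theta_M$ be the corresponding mean vectors, and set
$$
f_j(y)=P(j\in M\mid y),\qquad g_{Mj}(a)=Ef_j(\theta_M+\epsilon)=P(j\in M'\mid M).
$$
By Bayes' formula and bounded convergence, $g_{Mj}$ is continuous in $a$. Brouwer's theorem gives a fixed point of the map that replaces each $a_{Mj}$ by the point of $[0,B]$ nearest to $a_{Mj}+\delta-g_{Mj}(a)$. At this fixed point,
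$$
a_{Mj}>0\ \Rightarrow\ g_{Mj}\le\delta,\qquad a_{Mj}<B\ \Rightarrow\ g_{Mj}\ge\delta .
$$
The first implication and (\ref{eq:miss}) give
\begin{equation}\label{eq:energy}
E\|\theta\|^2\le\frac1m\sum_{M,j}a_{Mj}^2\le\frac1{m(1-\delta)}\sum_{M,j}a_{Mj}^2(1-g_{Mj})\le\frac{R}{\tau(1-\delta)}.
\end{equation}
By the choice of $B$, no entry equals $B$. Therefore $g_{Mj}\ge\delta$ for all $M$ and $j\in M$.

We show that a slightly less noisy observation leaves little uncertainty about $M$. Write $\epsilon=\sqrt{1-\delta}\,\epsilon_1+\sqrt\delta\,\epsilon_2$ with independent standard Gaussian vectors $\epsilon_1,\epsilon_2$. Put
$$
z=\theta+\sqrt{1-\delta}\,\epsilon_1,\qquad h_j(z)=E\{f_j(z+\sqrt\delta\,\epsilon_2)\mid z\}.
$$
The reverse hypercontractive inequality of Borell (1982), with exponents $0$ and $\delta$, states that for a positive bounded function $F$,
$$
E\ln E\{F(\epsilon)\mid\epsilon_1\}\ge\delta^{-1}\ln E\{F(\epsilon)^\delta\}.
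$$
Apply it to $F=f_j(\theta_M+\cdot)$ with $j\in M$. Since $F^\delta\ge F$ and $g_{Mj}\ge\delta$,
$$
E\{\ln h_j(z)\mid M\}\ge\delta^{-1}\ln\delta .
$$
Moreover, $\sum_jf_j=k$, so $\sum_jh_j=k$ and $\sum_M\prod_{j\in M}h_j\le\prod_j(1+h_j)\le e^k$. Comparing the conditional law of $M$ given $z$ with the subprobability $e^{-k}\prod_{j\in M}h_j(z)$, we get
$$
H(M\mid z)\le k-E\sum_{j\in M}\ln h_j(z)\le k\delta^{-1}\ln(e/\delta).
$$
Finally, apply (\ref{eq:info}) to $\theta/\sqrt{1-\delta}$. By (\ref{eq:energy}) we may take $v=\tau^{-1}(1-\delta)^{-2}$, and so
$$
2\{\ln m-H(M\mid z)\}=2I(\theta;z)\le R\{\ln(e/\tau)-2\ln(1-\delta)\}\le R\{\ln(e/\tau)+3\delta\}.
$$
This proves (\ref{eq:low2}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th:sharp}}
\noindent{\it Part 1.} Write $\rho=\rho(\tau)\ge1$. Remove the null model from $\Mp$, which does not change $\B$, and let $N=|\Mp|$. Every model in $\Mp$ has size at most $\rho$, and $m(k)e^{Lk/2}\le e^{L\rho/2}$ for $1\le k\le p_0$. Hence
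\begin{equation}\label{eq:count}
N\le\sum_{M\in\Mp}e^{L|M|/2}\le\rho\,e^{L\rho/2}\le e^{(L/2+1)\rho}.
\end{equation}
Let $L_0$ be a sufficiently large absolute constant. If $L\le L_0$, take $X=I_p$. If $\beta$ is supported in $M_0$, least squares over $\B$ has error at most $2\max_M\|P_{\R^{M\cup M_0}}\epsilon\|$. Its risk is at most $C(\rho+\ln N)\le C\rho$, which suffices. From now on $L>L_0$ and $\kappa=Le^{-L/2}$.

\begin{lemma}\label{lem:list}
Let $\ell\ge1$ be an integer and $d=\lceil(1+1/\ell)(1+10L^{-1}\ln L)\rho\rceil$. There is a $d\times p$ matrix $Z$ with the following properties.
\begin{itemize}
\item[(a)] $\|Zu\|\le\|u\|$ for all $u\in\B-\B$.
\item[(b)] For every $\beta\in\B$ and $s>0$ there is a subspace $W\subset\R^p$ of dimension less than $\ell$ such that each $u\in\B-\beta$ with $\|u\|\le s$ and $\|Zu\|\le\kappa s$ is within distance $s/L^2$ of $W$.
\end{itemize}
\end{lemma}

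\begin{proof}
Let $Z=G/(2\sqrt{dL})$, where $G$ has independent standard normal entries. With probability at least $3/4$, all submatrices $G_{M\cup M'}$ have operator norm at most $\sqrt d+\sqrt{2\rho}+\sqrt{2\ln(4N^2)}$. By (\ref{eq:count}) and $\rho\le d$, this is at most $2\sqrt{dL}$, so (a) holds.

Call $(u_1,\ldots,u_\ell)$ \emph{spread} if $u_i=b_i-b_0$ for some $b_0,\ldots,b_\ell\in\B$, all $\|u_i\|\le1$, and each $u_i$ is at distance more than $L^{-2}$ from the span of its predecessors. Fix models $M_0,\ldots,M_\ell$ that support $b_0,\ldots,b_\ell$. The corresponding spread tuples lie in the unit ball, for the norm $\max_i\|u_i\|$, of a space of dimension at most $\sum_{i=0}^\ell|M_i|$. They have a $\kappa$-net that consists of such tuples and has cardinality at most $(3/\kappa)^{\sum_i|M_i|}\le\prod_ie^{L|M_i|/2}$. By (\ref{eq:count}), all these nets together have at most $e^{(\ell+1)(L/2+1)\rho}$ elements.

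For a fixed spread tuple, the law of $Gu_i$ given $Gu_1,\ldots,Gu_{i-1}$ is Gaussian with covariance at least $L^{-4}I_d$. A ball of radius $a\sqrt d$ in $\R^d$ has volume at most $(2\pi ea^2)^{d/2}$. The conditional probability of $\|Zu_i\|\le2\kappa$ is therefore at most $(4\sqrt e\,\kappa L^{5/2})^d\le(L^4e^{-L/2})^d$. The probability that some net element has $\max_i\|Zu_i\|\le2\kappa$ is thus at most
\begin{multline*}
\exp\{(\ell+1)(L/2+1)\rho-\ell d(L/2-4\ln L)\}\\
\le\exp\{(\ell+1)\rho\,(1-\ln L+40L^{-1}\ln^2L)\}\le e^{-2}.
\end{multline*}
Choose $Z$ that satisfies (a) and avoids this event. A spread tuple and its net approximation have $i$th components supported in the same set $M_0\cup M_i$. By (a), no spread tuple has $\max_i\|Zu_i\|\le\kappa$.

Since $\B$ is a cone, it is enough to prove (b) for $s=1$. Among the vectors $u$ described in (b), choose $u_1,u_2,\ldots$ successively, each at distance more than $L^{-2}$ from the span of the previous ones. The process stops with fewer than $\ell$ vectors, and their span is $W$.
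\end{proof}

For $\ell=1$ the lemma gives $\kappa\|u\|\le\|Zu\|\le\|u\|$ on $\B-\B$. As $\kappa^2\ge\tau$, the matrix $Z/\kappa$ is the design with at most $C\rho$ rows mentioned after the theorem.

For the theorem itself take $\ell=\lceil\min(L,\sqrt\rho)\rceil$, $\mu=(1/\tau-1)^{1/2}$ and
$$
X=\begin{pmatrix}\mu Z\\ I_p\end{pmatrix}.
$$
Property (a) gives (\ref{eq:cond}). The data are $y_1=\mu Z\beta+\epsilon_1$ and $y_2=\beta+\epsilon_2$. Let $\hat\beta$ minimize $L^{-1}\|y_1-\mu Zb\|^2+\|y_2-b\|^2$ over $b\in\B$, and estimate $X\beta$ by $(y_1,\hat\beta)$. The risk is $d+E\|u\|^2$, where $u=\hat\beta-\beta$. Comparing the criterion at $\hat\beta$ and $\beta$, and using $2\langle\epsilon_1,\mu Zu\rangle\le2\|\epsilon_1\|^2+\mu^2\|Zu\|^2/2$, we get
\begin{equation}\label{eq:basic}
\frac{\mu^2}{2L}\|Zu\|^2+\|u\|^2\le\frac2L\|\epsilon_1\|^2+2\langle\epsilon_2,u\rangle .
\end{equation}

Let $M_0\in\Mp$ support $\beta$. For a subspace $W$ of dimension less than $\ell$, put
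$$
\Gamma=\max_{M\in\Mp}\|P_{\R^{M\cup M_0}+W}\,\epsilon_2\|,\qquad S=\left(\frac2L\|\epsilon_1\|^2+\Gamma^2\right)^{1/2}.
$$
By (\ref{eq:count}), $ES^2\le C_1L\rho$ with an absolute constant $C_1$, whatever $W$ is. Take $s=4\sqrt{C_1L\rho}$ and the nonrandom subspace $W$ given by (b). Since $2\langle\epsilon_2,u\rangle\le2\Gamma^2+\|u\|^2/2$, (\ref{eq:basic}) implies
$$
\frac{\mu^2}{L}\|Zu\|^2+\|u\|^2\le4S^2 .
$$

If $2S>s$, then $S>2ES$, and so $\|u\|^2\le16(S-ES)^2$. As $S$ is a 1-Lipschitz function of the noise, this event contributes at most $16$ to $E\|u\|^2$.

If $2S\le s$, then $\|u\|\le s$ and $\|Zu\|\le s\sqrt L/\mu\le\kappa s$. By (b), $\|u-P_Wu\|\le s/L^2$. The vector $u-P_Wu$ lies in one of the subspaces defining $\Gamma$, and $\Gamma\le s/2$. Hence
$$
2\langle\epsilon_2,u\rangle\le2\|P_W\epsilon_2\|^2+\|u\|^2/2+s^2/L^2 .
$$
Inserting this in (\ref{eq:basic}) and combining the two cases gives
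$$
R\le d+4d/L+4\ell+2s^2/L^2+16\le\rho+C\rho\,\frac{\ln L}{L}+C\sqrt\rho,
$$
where we used $\rho/\ell\le\rho/L+\sqrt\rho$ and $\ell\le2\sqrt\rho$.

\medskip\noindent{\it Part 2.} We construct a design for one group, with $q$ unit columns and Gram matrix at least $\tau I_q$. In the block diagonal design formed from $p_0$ copies of it, every admissible model has orthonormal columns, so $\tau_{p_0}\ge\tau$. The risks of blockwise estimation add, and $\ln m(p_0)=p_0\ln q$. It is therefore enough to treat $p_0=1$.

For $\tau<1$, fix $T\ge2$ and put $V_t=\tau^{(t-1)/(T-1)}$, $t=1,\ldots,T$. For $\tau=1$ take $T=1$ and $V_1=1$. With $V_{T+1}=0$, define
$$
v_t=V_t-V_{t+1},\qquad \alpha_t=v_t/V_t,\qquad L_T=\sum_{t=1}^T\alpha_t .
$$
For $\tau=1$ we have $L_T=L$. Otherwise $L_T=1+(T-1)(1-\tau^{1/(T-1)})\to L$ as $T\to\infty$.

Take a rooted tree of depth $T$ in which each node at depth $t-1$ has $b_t=\lceil q^{\alpha_t/L_T}\rceil$ children. Index the rows of $X$ by the nodes other than the root, and the columns by any $q$ leaves. The column of a leaf has the entry $\sqrt{v_t}$ at the depth $t$ node of its path from the root, $t=1,\ldots,T$, and zeros elsewhere. The columns have unit norm, and the rows of depth $T$ show that $X^\top X\ge\tau I_q$.

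Put $z=(\ln q)^{1/4}$ and $\omega_t=\sqrt{2\ln b_t}+z$. The estimator starts at the root. At step $t$ it finds the child $\nu$ of the current node with the largest $|y_\nu|$. It moves to $\nu$ if $|y_\nu|>\omega_t$, and stops otherwise. The estimate equals $y_\nu$ at the visited nodes and zero elsewhere.

Let the mean be $aX_j$ with $a\in\R$, and let $\nu_1,\ldots,\nu_T$ be the path to the leaf $j$. If $\nu_t$ is its first unvisited node, the loss is
$$
\sum_{\nu\ \mathrm{visited}}\epsilon_\nu^2+a^2V_t,\qquad\text{where } a^2V_t=(a\sqrt{v_t})^2/\alpha_t .
$$
The second term is absent if the whole path is visited.

Let $\mathcal E$ be the event that, for every $t$, $|\epsilon_{\nu_t}|\le z$ and $|\epsilon_\nu|\le\omega_t$ at all siblings $\nu$ of $\nu_t$. Then $P(\mathcal E^c)\le4Te^{-z^2/2}\to0$. On $\mathcal E$ no node off the true path is visited, and stopping at step $t$ forces $|a|\sqrt{v_t}\le\omega_t+z$. The loss on $\mathcal E$ is therefore at most
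$$
Tz^2+\max_t\frac{(\omega_t+z)^2}{\alpha_t}=(2+o(1))\frac{\ln q}{L_T}.
$$
In general, if $\nu_t$ is the first unvisited node, then $|y_{\nu_t}|\le\max(\omega_t,\|\epsilon\|_\infty)$. So the loss never exceeds
$$
T\|\epsilon\|_\infty^2+\max_t(\omega_t+2\|\epsilon\|_\infty)^2/\alpha_t .
$$
The tree has at most $T2^Tq$ nonroot nodes, so this variable has second moment $O(\ln^2q)$ for fixed $T$ and $\tau$. By the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes $o(\ln q)$ to the risk, uniformly in $a$ and $j$. Thus $R\le(2+o(1))\ln q/L_T$ for each fixed $T$. This finishes the case $\tau=1$. For $\tau<1$, let $T$ grow sufficiently slowly with $q$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abramovich, F. \& Grinshtein, V. (2010). MAP model selection in Gaussian regression. \emph{Electron. J. Stat.} {\bf 4}.
\item Abramovich, F. \& Grinshtein, V. (2013). Model selection in regression under structural constraints. \emph{Electron. J. Stat.} {\bf 7}. arXiv:1206.3422.
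\item Birg\'e, L. \& Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} {\bf 3}.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} {\bf 180}.
\item Boucheron, S., Lugosi, G. \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cand\`es, E. \& Davenport, M. (2013). How well can we estimate a sparse vector? \emph{Appl. Comput. Harmon. Anal.} {\bf 34}.
\item Chung, F., Graham, R., Frankl, P. \& Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory A} {\bf 43}.
\item Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} {\bf 46}.
\item Donoho, D., Johnstone, I., Hoch, J. \& Stern, A. (1992). Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} {\bf 54}.
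\item Guo, D., Shamai, S. \& Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} {\bf 51}.
\item Prasadan, A. \& Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.
\item Raskutti, G., Wainwright, M. \& Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} {\bf 57}.
\item Rigollet, P. \& Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} {\bf 39}.
\item She, Y., Wang, Z. \& Jiang, H. (2018). Group regularized estimation under structural hierarchy. \emph{J. Amer. Statist. Assoc.} {\bf 113}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} {\bf 6}.
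\item Wu, Y. \& Verd\'u, S. (2011). MMSE dimension. \emph{IEEE Trans. Inform. Theory} {\bf 57}.
\item Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
\item Zyablov, V. \& Pinsker, M. (1981). List concatenated decoding. \emph{Probl. Peredachi Inf.} {\bf 17}.
\end{list}

\end{document}
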